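# Which Choice Models Extrapolate from Small Slates?

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a population behaves according to an arbitrary Random Utility Model (RUM) on $n$ items, and that a fitted model reproduces its choices on all slates of size at most $k$. How wrong can the model be on larger slates?

We show that if the fitted model is a multinomial logit, then the worst-case error in a winning probability is exactly $1/\lceil k/2\rceil$, however large $n$ is allowed to be. If it is a probit, the error can be close to $1$ even for $k=n^{1/2-o(1)}$. More generally, for models with i.i.d. log-concave noise, we give an integral test that is necessary and sufficient for the error to vanish as $k$ grows, uniformly in $n$.

## 1 Introduction

A choice model is usually fitted and validated on small slates, and then used to predict what happens when more items are offered. Chierichetti et al. [2024] showed that the last step is unjustified in the worst case. Two RUMs can agree on all slates of size up to $\Theta(\sqrt n)$ and yet give one item winning probabilities near $0$ and near $1$ in the full slate. They also showed that this threshold is tight.

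Both RUMs in their lower bound are chosen by an adversary. In applications, one of the two is a familiar model, most often a multinomial logit (MNL). This suggests a different question: *if a standard model is right on small slates, does the rationality of the users force it to be nearly right on all slates?* For MNLs, the question is whether independence of irrelevant alternatives (IIA) on small slates implies approximate IIA everywhere. We find that the answer depends sharply on the model.

**Our contributions.** Our first result is that a RUM that agrees with an MNL on slates of size at most $k$ is within $\ell_\infty$-distance $1/\lceil k/2\rceil$ of it on every slate (Theorem 7). Nothing is assumed about $n$ or the weights, and the constant is optimal for every $k$ (Theorem 11). Slates of size about $2/\epsilon$ are therefore necessary and sufficient to certify error $\epsilon$. For fixed $\epsilon$, this gives a polynomial-time algorithm that either refutes IIA or outputs an MNL that is accurate on all slates (Corollary 8).

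Two small changes bring the $\sqrt n$ barrier back. If the Gumbel noise of the MNL is replaced by Gaussian noise, agreement up to size $\sqrt n\,e^{-O(\sqrt{\ln n})}$ is compatible with error $1-\epsilon$ (Theorem 12). If the error is measured in $\ell_1$, slates of size $\Omega(\sqrt n)$ are needed even for the uniform MNL (Theorem 14).

Finally, we determine all the log-concave noise densities $f$ that extrapolate (Theorem 15). The right tail must decay at a finite exponential rate $\beta$, and the left tail must satisfy
$$\int_0^\infty e^{-\beta u/2}\ln\frac1{f(-u)}\,du=\infty .$$
Gumbel and exponential noise pass this test. No symmetric log-concave noise does.

**Overview of techniques.** Small slates reveal the low moments of the rank of an item in a large slate. We prove that, in an MNL, this rank has a nondecreasing hazard rate. We then prove that, among all such distributions, the geometric one is extremal for the relevant polynomial approximation problems. The geometric case has a closed form. Our lower bounds use quadrature rules to change the quantile of one item without changing its low moments. In the limit, this becomes the Stieltjes moment problem for $e^{-\beta U}$, where $U$ is the noise.

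**Related work.** The closest work is that of Chierichetti et al. [2024], which builds on approximate inclusion-exclusion [Linial and Nisan, 1990, Sherstov, 2008]. To our knowledge, its bound $k=O(\sqrt{n\ln(1/\epsilon)})$ was the best available for our question. Chierichetti et al. [2026] learn all slates from pairs, under the promise that the population is an MNL. Seshadri and Ugander [2019] study tests of IIA on the observed slates, and Scheid et al. [2026] study inference on the counterfactual probabilities that are compatible with a RUM.

RUMs that agree with the uniform MNL on small slates are known as restricted min-wise independent permutations. Matoušek and Stojaković [2003] study their support size, including a weighted version. Indyk [2001] deduces approximate min-wise independence from $k$-wise independence of the hash *values*. That hypothesis is much stronger than ours, as Theorem 14 shows.

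Bounding a probability through moments and orthogonal polynomials goes back to Chebyshev, Markov, and Stieltjes. Peled et al. [2011] apply the moment problem to $k$-wise independent bits, and Gollakota et al. [2023] use moment matching to certify learning algorithms. Our integral test adapts the criteria of Carleman and Krein, and their classical equivalence under convexity [Akhiezer, 1965, Koosis, 1988].

**Organization.** Section 2 fixes the notation. Section 3 proves the upper bound for MNLs, and Section 4 turns it into an algorithm. Section 5 contains the lower bounds, and Section 6 the characterization. Two longer proofs are in Appendix A.

## 2 Background

**Random utility models.** A *slate* is a non-empty subset of $[n]$. A *RUM* $R$ is a distribution over rankings of $[n]$, and $R_S(s)$ is the probability that $s$ is ranked highest in the slate $S$. Two RUMs *$k$-agree* if they have the same distribution $R_S$ whenever $|S|\le k$. We always assume $k\ge2$.

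A *model with noise $f$* ranks the items by the utilities $\theta_i+U_i$, where $\theta\in\mathbb R^n$ and the $U_i$ are i.i.d. with density $f$. Standard Gaussian noise gives the *probit*. Gumbel noise, $f(u)=\exp(-u-e^{-u})$, gives the *MNL* with weights $w_i=e^{\theta_i}$. In an MNL, $M_S(s)=w_s/w(S)$, where $w(S)=\sum_{i\in S}w_i$. Equivalently, the MNL ranks the items in the order in which independent exponential clocks of rates $w_i$ ring.

**Definition 1** (Extrapolation error). *Let $\mathrm{err}_f(k)$ be the supremum of $|R_S(s)-M_S(s)|$ over all $n$, all models $M$ on $[n]$ with noise $f$, all RUMs $R$ that $k$-agree with $M$, and all $s\in S\subseteq[n]$.*

All our densities are log-concave, and hence bounded. We write $U$ for a sample from $f$ and $\bar F(u)=\Pr[U>u]$. The hazard rate $H=f/\bar F$ is nondecreasing, and $\beta\in(0,\infty]$ denotes its supremum. Thus $\beta=1$ for Gumbel noise, while $\beta=\infty$ for Gaussian noise and for any noise that is bounded above.

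**Moments.** Given $s\in S$, the *rank* $Z$ is the number of items of $S$ ranked above $s$. Thus $R_S(s)=\Pr_R[Z=0]$.

**Observation 2.** *If $R$ and $M$ $k$-agree, then $\mathrm E_R[g(Z)]=\mathrm E_M[g(Z)]$ for each polynomial $g$ of degree at most $k-1$.*

*If instead their winning probabilities on slates of size at most $k$ differ by at most $\delta$, and $g(t)=\prod_{i=1}^{k-1}(1-z_it)$ with $z_i\in[0,1]$, then the two expectations differ by at most $\delta(2n)^{k-1}$.*

*Proof.* Let $y_j$ indicate that $s$ is above $j$. Then $Z=\sum_{j\in S\setminus\{s\}}(1-y_j)$ and $\mathrm E_R\prod_{j\in A}y_j=R_{A\cup\{s\}}(s)$. Expand $g(Z)$ into monomials in the $y_j$. The coefficients of each factor $1-z_iZ$ have $\ell_1$-norm at most $2n$. □

We use two classical results.

**Theorem 3** (Gauss and Lobatto quadrature; see Gautschi [2004, Section 1.4]). *Let $\nu$ be a distribution on $[0,1]$ with infinite support, and let $m\ge0$. Its moments of degree at most $2m+1$ are shared by (i) a distribution supported on $0$, $1$, and $m$ points of $(0,1)$, and by (ii) a distribution supported on $m+1$ points of $(0,1)$.*

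**Theorem 4** (Carleman; see Akhiezer [1965]). *If a distribution on $[0,\infty)$ has finite moments $m_j$ with $\sum_{j\ge1}m_j^{-1/(2j)}=\infty$, then no other distribution on $[0,\infty)$ has the same moments.*

## 3 Uniform approximation by an MNL

The *hazards* of a nonnegative integer random variable $Z$ are $h_t=\Pr[Z=t\mid Z\ge t]$. The next lemma is the only property of MNLs that the upper bound needs.

**Lemma 5.** *In an MNL, the rank of any item $s$ in any slate $S$ satisfies $0<h_0\le h_1\le\dots\le h_{|S|-1}=1$.*

*Proof.* Normalize $w_s=1$, and let $T=S\setminus\{s\}$, $W=w(T)$, and $o_j(u)=e^{w_ju}-1$. The set of clocks of $T$ that ring before time $u$ equals $A$ with probability $e^{-Wu}\prod_{j\in A}o_j(u)$.

Let $A_{t,u}$ be this random set conditioned on having size $t$, and put $\phi_t(u)=\mathrm E[w(T\setminus A_{t,u})]$. Let $e_t(u)$ be the $t$th elementary symmetric polynomial of the $o_j(u)$. Integrating over the ringing time of $s$, and over that of the $(t+1)$st clock of $T$, gives respectively
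$$\Pr[Z=t]=\int_0^\infty e^{-(1+W)u}e_t(u)\,du,\qquad \Pr[Z>t]=\int_0^\infty e^{-(1+W)u}e_t(u)\phi_t(u)\,du .$$
So $(1-h_t)/h_t=\int\phi_t\,d\tau_t$, where $\tau_t$ is the distribution with density proportional to $e^{-(1+W)u}e_t(u)$.

The odds of the event $j\in A_{t,u}$ are $o_je^{(j)}_{t-1}/e^{(j)}_t$, where the superscript means that $o_j$ is omitted. By Newton's inequalities,
$$\Pr[j\in A_{t,u}]\ \text{ is nondecreasing in } t. \tag{1}$$
Put $b_j=o_j'/o_j=w_j/(1-e^{-w_ju})$, which is positive and increasing in $w_j$. We draw three consequences of (1).

(a) We have $\phi_{t+1}\le\phi_t$.

(b) We have $(\ln (e_{t+1}/e_t))'=\sum_jb_j(\Pr[j\in A_{t+1,u}]-\Pr[j\in A_{t,u}])\ge0$. Hence $\tau_{t+1}$ stochastically dominates $\tau_t$.

(c) The function $\phi_t$ is nonincreasing. To see this, let $C_{ij}$ be the covariance of the indicators of $i\in A_{t,u}$ and $j\in A_{t,u}$. Conditioning on the presence or absence of $i$ gives the same model on $T\setminus\{i\}$ with size $t-1$ or $t$. So (1) yields $C_{ij}\le0$ for $i\ne j$. The rows of $C$ sum to zero, because the size is fixed. Therefore
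$$\phi_t'=-\sum_{i,j}w_ib_jC_{ij}=\sum_{i<j}C_{ij}(w_i-w_j)(b_i-b_j)\le0 .$$

Together, these give $\int\phi_{t+1}\,d\tau_{t+1}\le\int\phi_t\,d\tau_{t+1}\le\int\phi_t\,d\tau_t$. □

We will bound the indicator of $Z=0$ from above by $q(Z)^2$, and from below by $(1-Z)q(Z)^2$, where $q(0)=1$. Let $\mu$ be a distribution on the nonnegative integers with finite moments, and let $v(t)$ be either $1$ or $t-1$. The errors of the two bounds are measured by
$$D^v_r(\mu)=\min\Big\{\sum_{t\ge1}\mu(t)v(t)q(t)^2\ \Big|\ \deg q\le r,\ q(0)=1\Big\}.$$
The minimum is attained by a polynomial of the form
$$q(t)=\prod_{i=1}^r(1-z_it),\qquad z_i\in[0,1]. \tag{2}$$
Indeed, every admissible $q$ has such a factorization with complex $z_i$. Projecting $z_i$ onto $[0,1]$ does not increase $|1-z_it|=t\,|1/t-z_i|$ for any $t\ge1$.

**Lemma 6** (Geometric ranks are extremal). *Let $\mu$ have support $\{0,\dots,N\}$, with $N\ge 1$, and nondecreasing hazards. Let $p=\mu(0)$ and $G(t)=p(1-p)^t$. Then $D_r^v(\mu)\le D_r^v(G)$ for all $r\ge0$ and both choices of $v$.*

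*Proof.* Fix an integer $0\le b<N$. Let $\mu_h$ agree with $\mu$ on $\{0,\dots,b\}$ and have constant hazard $h$ afterwards. That is, $\mu_h(b+y)=ah(1-h)^{y-1}$ for $y\ge1$, where $a=\sum_{t>b}\mu(t)$. We claim that $D(h)=D_r^v(\mu_h)$ is nonincreasing on $(0,1]$.

The claim implies the lemma. For $b=N-1,\dots,0$ in turn, lower the hazard beyond $b$ from $h_{b+1}$ to $h_b$. This transforms $\mu$ into $G$.

Since $\mu_h\ge h\mu_1$ pointwise, we have $D(h)\ge hD(1)$, so it suffices to prove the claim on $(0,1)$. There, the quadratic form being minimized is positive definite and smooth in $h$. Its minimizer $q$ is unique, has the form (2), and satisfies
$$\sum_{t\ge1}\mu_h(t)v(t)q(t)g(t)=0\qquad\text{whenever }\deg g\le r,\ g(0)=0. \tag{3}$$
Moreover, $D'(h)$ can be computed with $q$ held fixed. Define $\mathcal Lg(t)=(t-b)(g(t+1)-g(t))$. This operator does not increase the degree of a polynomial. Differentiating $\mu_h$ and summing by parts gives
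$$-hD'(h)=\sum_{t>b}\mu_h(t)\,\mathcal L(vq^2)(t).$$

Write $q=q_1q_2$, where $q_2(t)=\prod_i(b+d_i-t)$, with $d_i>0$, collects the roots greater than $b$. On $t\ge b+1$, the function $vq_1^2$ is nonnegative and nondecreasing. Using also $x^2-y^2\ge2y(x-y)$, we get
$$-hD'(h)\ge2\sum_{t>b}\mu_h\,v\,q\,q_1\,\mathcal Lq_2. \tag{4}$$

For integers $0\le t\le b$, let $\omega(t)=\mathcal Lq_2(t)/q_2(t)$. Then $\omega(b)=0$. For $t<b$, setting $z=1/(b-t)\in(0,1]$, we have
$$\omega(t)=\frac{1-\Pi(z)}z,\qquad \Pi(z)=\prod_i\Big(1-\frac z{1+d_iz}\Big).$$
Each factor of $\Pi$ is positive, decreasing, and convex on $[0,1]$. So $\Pi$ is convex with $\Pi(0)=1$, and $(1-\Pi(z))/z$ is nonnegative and nonincreasing. It follows that $0\le\omega(t)\le\omega(0)$ for $0\le t\le b$.

Now apply (3) to $g=q_1\mathcal Lq_2-\omega(0)q$, which vanishes at $0$. This gives
$$\sum_{t>b}\mu_hv\,q\,q_1\mathcal Lq_2=\omega(0)\sum_{t>b}\mu_hvq^2+\sum_{t=1}^b\mu_hvq^2\,\big(\omega(0)-\omega(t)\big)\ge0 .$$
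By (4), $D'(h)\le0$. □

**Theorem 7** (MNL Upper Bound). *Let a RUM $R$ $k$-agree with an MNL $M$. Let $s\in S$ with $|S|\ge2$, and put $p=M_S(s)$ and $c=1-p$. Then*
$$-\frac{c}{p\sum_{j=1}^{\lfloor k/2\rfloor}jc^{-j}}\ \le\ R_S(s)-p\ \le\ \frac1{\sum_{j=1}^{\lceil k/2\rceil}c^{-j}}. \tag{5}$$
*Moreover, $|R_S(s)-M_S(s)|\le1/\lceil k/2\rceil$.*

*Proof.* Let $\mu$ be the distribution of $Z$ under $M$. Apply Observation 2 to $q^2$ with $\deg q\le\lceil k/2\rceil-1$, and to $(1-t)q^2$ with $\deg q\le\lfloor k/2\rfloor-1$. This yields
$$-D^{t-1}_{\lfloor k/2\rfloor-1}(\mu)\le R_S(s)-p\le D^1_{\lceil k/2\rceil-1}(\mu).$$
By Lemmas 5 and 6, we may replace $\mu$ with $G(t)=pc^t$.

For a measure with orthonormal polynomials $P_j$, the minimum of $\int q^2$ subject to $\deg q\le r$ and $q(x)=1$ is $1/\sum_{j\le r}P_j(x)^2$, by Cauchy–Schwarz. Consider the negative binomial distribution $(1-c)^a\binom{y+a-1}yc^y$. Its orthogonal polynomials are the Meixner polynomials ${}_2F_1(-j,-y;a;1-1/c)$, with squared norms $c^{-j}/\binom{j+a-1}j$ [Koekoek et al., 2010, Section 9.10]. At $y=-a$ they equal $c^{-j}$, by the binomial theorem.

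Put $y=t-a$. On $t\ge1$, the measure $G(t)$ is $c$ times this distribution with $a=1$. The measure $(t-1)G(t)$ is $c^2/p$ times this distribution with $a=2$. Hence
$$D_r^1(G)=\frac c{\sum_{j=0}^rc^{-j}},\qquad D_r^{t-1}(G)=\frac{c^2/p}{\sum_{j=0}^r(j+1)c^{-j}},$$
which proves (5).

The right side of (5) is at most $1/\lceil k/2\rceil$. For the other direction, let $d=\lfloor k/2\rfloor$. If $p\le1/(d+1)$, then $p-R_S(s)\le1/(d+1)$ trivially. Otherwise $c<d/(d+1)$. The quantity $D^{t-1}_{d-1}(G)$ increases with $c$. At $c=d/(d+1)$ we have $\sum_{j=0}^{d-1}(j+1)c^{-j}=d^2$, so its value there is $1/(d+1)$. In both cases, $p-R_S(s)\le1/(d+1)\le1/\lceil k/2\rceil$. □

## 4 A certifying algorithm

For constant $k$, Theorem 7 needs agreement only up to inverse polynomial precision. This can be checked by sampling.

**Corollary 8** (Certifying algorithm). *Let $R$ be any RUM on $[n]$, and let $\epsilon\in(0,1)$. There is an algorithm that samples winners of slates of size at most $2\lceil2/\epsilon\rceil$, runs in time $n^{O(1/\epsilon)}$, and either rejects or outputs an MNL $M$. With probability at least $2/3$:*

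*(i) if $R$ is an MNL, it does not reject, and*

*(ii) if it outputs $M$, then $|R_S(s)-M_S(s)|\le\epsilon$ for all $s\in S\subseteq[n]$.*

*Proof.* Let $k=2\lceil2/\epsilon\rceil$ and $\delta=\epsilon/(2(2n)^{k-1})$. By Hoeffding's inequality and a union bound, $n^{O(k)}$ samples suffice for all the empirical probabilities $\hat R_S(s)$ with $|S|\le k$ to be accurate within $\delta/2$, with probability at least $2/3$. Consider the linear program
$$w_i\ge1\quad(i\in[n]),\qquad |w_s-\hat R_S(s)\,w(S)|\le\tfrac\delta2\,w(S)\quad(s\in S,\ |S|\le k).$$
Reject if it is infeasible, and otherwise output a solution. If $R$ is an MNL, its rescaled weights are feasible.

Any feasible MNL is within $\delta$ of $R$ on slates of size at most $k$. By (2), the second part of Observation 2 applies to both polynomials in the proof of Theorem 7. So the error on any slate is at most $1/\lceil k/2\rceil+\delta(2n)^{k-1}\le\epsilon$. □

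## 5 Lower bounds

Like Chierichetti et al. [2024], we use one special item and treat the others symmetrically. Let $M^{b}$ be the model on $[n]$ with noise $f$, $\theta_n=0$, and $\theta_j=-b$ for $j<n$. Given the noise $U$ of item $n$, each other item beats it independently with probability $Y=\bar F(U+b)$. Thus
$$M^b_{[n]}(n)=\mathrm E(1-Y)^{n-1}\longrightarrow\Pr[Y=0]\qquad(n\to\infty).$$
From now on $m=\lceil k/2\rceil-1$, so that $k-1\le2m+1\le k$.

**Lemma 9.** *Suppose that $Y$ has infinite support. For every $n$ there are RUMs $R$ and $R'$ that $k$-agree with $M^b$, such that $R'_{[n]}(n)\to0$ as $n\to\infty$ and*
$$R_{[n]}(n)\ge\Gamma_b:=\mathrm E\Big[(1-Y)\prod_{i=1}^m(1-Y/\rho_i)^2\Big].$$
*Here $\rho_1,\dots,\rho_m\in(0,1)$ depend only on $f$, $b$, and $k$.*

*Proof.* Let $\nu'$ be either of the distributions that Theorem 3 associates with the distribution of $Y$. Give item $n$ a label $x\sim\nu'$, give the other items independent uniform labels in $[0,1]$, and rank smaller labels higher.

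In a slate with $j\le k-1$ other items, $n$ wins with probability $\int(1-x)^j\,d\nu'=\mathrm E(1-Y)^j$. Symmetry determines all the remaining winning probabilities, so this RUM $k$-agrees with $M^b$.

The distribution (ii) has no atom at $0$, and gives $R'$. The distribution (i), with interior points $\rho_i$, gives $R$. Its mass at $0$ is the integral of $(1-x)\prod_i(1-x/\rho_i)^2$. This polynomial has degree $2m+1$, so the mass equals $\Gamma_b$. □

**Lemma 10.** *If $\beta<\infty$, then $\mathrm{err}_f(k)\ge\inf_{z_1,\dots,z_m\ge0}\mathrm E\prod_{i=1}^m(1-z_ie^{-\beta U})^2$.*

*Proof.* The noise is unbounded above, so $Y$ is positive and has infinite support. Letting $n\to\infty$ in Lemma 9 gives $\mathrm{err}_f(k)\ge\Gamma_b$ for all $b$.

As $b\to\infty$, we have $Y\to0$ and $Y/\bar F(b)=\exp(-\int_b^{b+U}H)\to e^{-\beta U}$. Pass to a sequence along which each $\bar F(b)/\rho_i$ has a limit $z_i\in[0,\infty]$. If some $z_i$ were infinite, the integrand of $\Gamma_b$ would tend to infinity almost surely. By Fatou's lemma, this contradicts $\Gamma_b\le1$. So all the $z_i$ are finite, and Fatou's lemma gives the claim. □

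**Theorem 11** (MNL Lower Bound). *For Gumbel noise, $\mathrm{err}_f(k)=1/\lceil k/2\rceil$ for every $k\ge2$.*

*Proof.* Here $e^{-\beta U}$ is a standard exponential variable. Its orthonormal polynomials are the Laguerre polynomials $L_j$, with $L_j(0)=1$. If $q=\sum_{j\le m}a_jL_j$ has $q(0)=1$, then $\sum_j a_j=1$, so $\mathrm E\,q(e^{-U})^2=\sum_ja_j^2\ge1/(m+1)$. Apply Lemma 10 and Theorem 7. □

### 5.1 Lower bound for the probit

For the probit, the slate size $O(\sqrt n)$ that suffices for arbitrary RUMs is optimal up to a subpolynomial factor.

**Theorem 12** (Probit Lower Bound). *For each $\epsilon>0$ there is a constant $C$ such that the following holds for all large $n$. There are a probit $M$ and a RUM $R$ on $[n]$ that $k$-agree for $k=\lfloor\sqrt n\,e^{-C\sqrt{\ln n}}\rfloor$, while $R_{[n]}(n)-M_{[n]}(n)\ge1-\epsilon$.*

### 5.2 Lower bound for the $\ell_1$-error

We use the following result, in the form given by Chierichetti et al. [2024, Theorem 11].

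**Theorem 13** (Bogdanov et al. [2016]). *For each $\epsilon\in(0,1)$ there is $c>0$ such that, for all large $n$, two distributions on $\{0,1\}^n$ agree on the expectations of all polynomials of degree at most $c\sqrt n$, while their probabilities of the all-ones string differ by more than $1-\epsilon$.*

**Theorem 14.** *For each $\epsilon\in(0,1)$ and all large even $n$, some RUM $R$ $k$-agrees with the uniform MNL $M$ for $k=\Omega_\epsilon(\sqrt n)$, while $|R_{[n]}-M_{[n]}|_1>(1-\epsilon)/2$.*

*Proof.* Apply Theorem 13 on $n-1$ bits, and let $k=\lfloor c\sqrt{n-1}\rfloor$. Let $\gamma(t)$ be the difference between the two probabilities of having exactly $t$ zeros. Then $\gamma$ is orthogonal to all polynomials of degree at most $k$, its negative part has mass at most $1$, and $|\gamma(0)|>1-\epsilon$.

Let $Z_i(\pi)$ be the rank of $i$ in the full slate under the ranking $\pi$. Define
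$$R(\pi)=\frac1{n!}\Big(1+\sum_{i\le n/2}\gamma(Z_i(\pi))\Big).$$
The ranks are distinct, so $R(\pi)\ge0$. The total mass is $1$ because $\sum_t\gamma(t)=0$.

Let $s\in S$ with $2\le|S|\le k$. Under a uniform ranking, consider the probability that $s$ wins in $S$ given $Z_i=t$. If $i\notin S$, it is $1/|S|$. If $i=s$, it is $a(t)=\binom{n-1-t}{|S|-1}/\binom{n-1}{|S|-1}$. Otherwise, it is $(1-a(t))/(|S|-1)$. Each of these is a polynomial in $t$ of degree less than $k$, so $R_S(s)=1/|S|$.

Under a uniform ranking conditioned on $j$ being first, $\gamma(Z_i)$ has mean $-\gamma(0)/(n-1)$ for every $i\ne j$. Hence
$$nR_{[n]}(j)=1\pm\frac{n\,\gamma(0)}{2(n-1)},$$
with the plus sign exactly when $j\le n/2$. The $\ell_1$-distance is therefore at least $|\gamma(0)|/2$. □

## 6 Log-concave noise

The contrast between logit and probit is an instance of a general dichotomy.

**Theorem 15** (Characterization). *Let $f$ be a log-concave density. Then $\mathrm{err}_f(k)\to0$ as $k\to\infty$ if and only if $\beta<\infty$ and*
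$$\int_0^\infty e^{-\beta u/2}\ln\frac1{f(-u)}\,du=\infty, \tag{6}$$
*where $\ln(1/0)=\infty$. If $\beta=\infty$, then $\mathrm{err}_f(k)=1$ for every $k$.*

Exponential noise, and gamma noise of shape at least $1$, extrapolate because they are bounded below. A left tail of the form $\exp(-e^{\alpha u})$ satisfies (6) exactly when $\alpha\ge\beta/2$. Gumbel noise has $\alpha=\beta=1$.

A symmetric density with $\beta<\infty$ has $\ln(1/f(-u))=O(u)$, so no symmetric log-concave noise extrapolates. This covers Gaussian, logistic, Laplace, and uniform noise.

## 7 Conclusions

We showed that the slate size needed to validate a choice model, assuming only rational users, depends on the model being validated. For constant $\ell_\infty$-error, it is a constant for the MNL and $n^{1/2-o(1)}$ for the probit.

Our characterization gives no rate of convergence, and it would be interesting to find $\mathrm{err}_f(k)$ for the other densities that extrapolate. We also leave open whether the exponent $O(1/\epsilon)$ in Corollary 8 is necessary.

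## A Missing proofs

Let $\xi$ be the logarithm of the square of a standard Cauchy variable. Its density is $1/(2\pi\cosh(t/2))$. The Poisson formula for the upper half-plane gives, for $z\ge0$,
$$\mathrm E\ln|1-ze^\xi|=\ln(1+z)\ge0,\qquad \mathrm E\ln(1+ze^\xi)=2\ln(1+\sqrt z)\le2\sqrt z. \tag{7}$$

### A.1 Proof of the probit lower bound

*Proof of Theorem 12.* The Gaussian hazard rate satisfies $H(x)>x$ and $0<H'<1$ [Sampford, 1953], and $H(0)\in(1/2,1)$.

Assume $\epsilon<1$, let $\eta=\epsilon/4$, and fix $A$ with $\Pr[|U|>A]\le\eta$. Choose $b$ so that $\bar F(b+A)=\ln(1/\eta)/(n-1)$. Then $b=\Theta(\sqrt{\ln n})$ and $M^b_{[n]}(n)\le2\eta$. By Lemma 9, it suffices to show that $\Gamma_b\ge1-\eta-o(1)$.

Let $\ell(x)=\ln(\bar F(x)/(1-\bar F(x)))$, and let $g$ be the density of $\ell(U+b)=\ln(Y/(1-Y))$. With $z_i=1/\rho_i-1>0$,
$$\Gamma_b=\int_{\mathbb R} g(t)\Psi(t)\,dt,\qquad\Psi(t)=\frac{\prod_{i=1}^m(1-z_ie^t)^2}{(1+e^t)^{2m+1}} .$$
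Let $I=\ell([b-A,b+A])$, so that $\int_Ig\ge1-\eta$. By translation invariance, Jensen's inequality, and (7),
$$\Gamma_b=\int_{\mathbb R}\mathrm E\big[(g\Psi)(t+\xi)\big]\,dt\ge\int_I\exp\Big(\mathrm E\ln g(t+\xi)-2ke^{t/2}\Big)\,dt. \tag{8}$$

For $t\in I$ we have $e^t\le2\bar F(b-A)\le e^{O(b)}\bar F(b+A)=e^{O(\sqrt{\ln n})}/n$. So $ke^{t/2}=o(1)$ once $C$ is large enough.

It remains to compare $\mathrm E\ln g(t+\xi)$ with $\ln g(t)$. Since $\ell'(x)=-H(x)-H(-x)$, we have $|\ell'(x)|\ge\max\{|x|,1/2\}$ and $|\ell''|\le1$. At $t=\ell(x)$ we have $g(t)=f(x-b)/|\ell'(x)|$, and hence
$$|(\ln g)'(t)|\le\frac{|x-b|}{|\ell'(x)|}+\frac1{\ell'(x)^2}.$$
This is $O(b)$ everywhere, and $O(1/b)$ when $|x-b|\le A+1$. For large $n$, the latter range contains $\ell^{-1}(t+y)$ whenever $t\in I$ and $|y|\le b/2$. Since $\xi$ has exponential tails, uniformly for $t\in I$,
$$\mathrm E|\ln g(t+\xi)-\ln g(t)|\le O(1/b)\,\mathrm E|\xi|+O(b)\,\mathrm E\big[|\xi|\,\mathbf 1_{|\xi|>b/2}\big]=o(1).$$
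Thus (8) gives $\Gamma_b\ge(1-o(1))\int_Ig\ge1-\eta-o(1)$. □

### A.2 Proof of the characterization

*Proof of Theorem 15.* There are four cases.

**Case 1: the noise is bounded above.** Let $u^*$ be the right end of the support. Given $\eta\in(0,1)$, choose $b$ with $\Pr[U\ge u^*-b]=1-\eta$. Then $\Pr[Y=0]=1-\eta$, and $Y$ has infinite support. So $M^b_{[n]}(n)\ge1-\eta$, while Lemma 9 gives $R'_{[n]}(n)\to0$. Hence $\mathrm{err}_f(k)=1$.

**Case 2: the noise is unbounded above and $\beta=\infty$.** Now $Y>0$, so $\mathrm{err}_f(k)\ge\Gamma_b$ for all $b$. Fix $\eta\in(0,1/2)$ and $A$ with $\Pr[|U|>A]\le\eta$.

For any $\rho>0$, the set of $u\in[-A,A]$ with $\eta\rho<\bar F(u+b)<2\rho$ is an interval of length at most $\ln(2/\eta)/H(b-A)$. This length tends to $0$ as $b\to\infty$, and $f$ is bounded. So for large $b$, with probability at least $1-2\eta$, we have $Y\le\eta$ and $|1-Y/\rho_i|\ge1-\eta$ for all $i$. Therefore $\Gamma_b\ge(1-2\eta)(1-\eta)^{2m+1}$. Letting $\eta\to0$ gives $\mathrm{err}_f(k)=1$.

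**Case 3: $\beta<\infty$ and (6) fails.** Then $f$ is positive everywhere, and $f(u)=H(u)\bar F(u)\ge f(0)e^{-\beta u}$ for $u\ge0$. Let $V=-\xi/\beta$, which has density $\kappa(u)=\beta/(2\pi\cosh(\beta u/2))$. The bound on the right tail and the failure of (6) show that $\mathrm E\ln(f(V)/\kappa(V))$ is finite.

For $q(x)=\prod_i(1-z_ix)$ with $z_i\ge0$, Jensen's inequality and (7) give
$$\mathrm E\,q(e^{-\beta U})^2=\mathrm E\Big[q(e^\xi)^2\,\frac{f(V)}{\kappa(V)}\Big]\ge\exp\Big(\mathrm E\ln\frac{f(V)}{\kappa(V)}\Big)>0 .$$
The bound does not depend on the degree of $q$. By Lemma 10, $\mathrm{err}_f(k)$ stays bounded away from $0$.

**Case 4: $\beta<\infty$ and (6) holds.** Let $X=\max\{1,e^{-\beta U}\}$ and $\|X\|_j=(\mathrm EX^j)^{1/j}$. We first show that these norms are finite and that
$$\sum_{j\ge1}\|X\|_j^{-1/2}=\infty. \tag{9}$$
This is clear if $U$ is bounded below. Otherwise $Q(u)=\ln(1/f(-u))$ is finite and convex. Let $Q'$ be its right derivative, and let $u_j=\inf\{u\ge0\mid Q'(u)\ge j\beta\}$.

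By (6) and Fubini's theorem, $\int_0^\infty\max\{Q'(u),0\}\,e^{-\beta u/2}\,du=\infty$. Since $Q'(u)\le\beta(1+|\{j\ge1\mid u_j\le u\}|)$, it follows that $\sum_je^{-\beta u_j/2}=\infty$. In particular, every $u_j$ is finite. For $u\ge u_{j+1}$ we have $f(-u)\le\|f\|_\infty e^{-(j+1)\beta(u-u_{j+1})}$, and so
$$\mathrm EX^j\le(1+\|f\|_\infty/\beta)\,e^{j\beta u_{j+1}} .$$
This proves (9).

Next, consider a model $M$ with noise $f$ and an item $s\in S$. Put $b_i=\theta_s-\theta_i$ and $\Lambda=\sum_{i\in S\setminus\{s\}}\bar F(b_i)$. Given the noise $U$ of $s$, the rank $Z$ is a sum of independent Bernoulli variables with total mean $\lambda=\sum_i\bar F(U+b_i)$. As $0\le H\le\beta$,
$$\Lambda\min\{1,e^{-\beta U}\}\le\lambda\le\Lambda X .$$
The lower bound gives
$$M_S(s)\le\mathrm E\exp\big(-\Lambda\min\{1,e^{-\beta U}\}\big), \tag{10}$$
and the right side tends to $0$ as $\Lambda\to\infty$.

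Conditionally on $U$, independence gives $\mathrm EZ^j\le\lambda\,\mathrm E(1+Z)^{j-1}$. By induction and Minkowski's inequality, $\mathrm E[Z^j\mid U]\le(\lambda+j)^j$. Hence, under $M$,
$$\|Z\|_j\le\Lambda\|X\|_j+j. \tag{11}$$

Suppose now that $\mathrm{err}_f(k)$, which is nonincreasing, does not tend to $0$. Then for some $\epsilon>0$ and every $k$, there are $k$-agreeing $R$ and $M$, and $s\in S$, with $|R_S(s)-M_S(s)|>2\epsilon$. Choose $L\ge1$ such that the right side of (10) is at most $\epsilon$ for $\Lambda\ge L$.

We may assume that $\Lambda\le L+1$, at the price of lowering the gap to $\epsilon$. Indeed, if $\Lambda>L+1$, then $M_S(s)\le\epsilon$, so $R_S(s)>2\epsilon$. Delete items other than $s$ until $\Lambda\in[L,L+1]$. This cannot decrease $R_S(s)$, and it keeps $M_S(s)\le\epsilon$.

Let $Z_k$ and $Z_k'$ be the resulting ranks under $M$ and $R$. By Observation 2 and (11), for $j<k$ their $j$th moments are equal and at most $B_j^j$, where $B_j=(L+1)\|X\|_j+j$. So both sequences are tight, and each fixed power is eventually uniformly integrable. Along a subsequence, they converge to two distributions on the nonnegative integers. These have the same moments, bounded by $B_j^j$, and their masses at $0$ differ by at least $\epsilon$.

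Finally, $\sum_jB_j^{-1/2}=\infty$. If $\|X\|_j\ge j$ for all large $j$, this follows from (9). Otherwise $B_j\le(L+2)j$ for infinitely many $j$. Since $B_j$ is increasing, the $j$th partial sum is then at least $\sqrt{j/(L+2)}$. Theorem 4 therefore says that the two limits coincide, a contradiction. □
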